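# M-STATIONARITY IN NONSMOOTH BILEVEL OPTIMIZATION WITH LINEARLY DEPENDENT LOWER-LEVEL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe and Zemkoho derived M-stationarity conditions for bilevel programs with Lipschitz data and a convex lower level. Their constraint qualification excludes every nonzero abnormal multiplier of the KKT reformulation. We obtain the same conditions at a suitable lower-level multiplier, for the same class of functions, under strictly weaker assumptions. These admit abnormal multipliers caused by linear relations among subgradients of the active lower-level constraints. We require partial calmness, a relaxed qualification condition, a flatness property, and that a certain defect, bounded by the dimension of the multiplier set, be at most one. The last restriction is sharp: with defect two the conclusion can fail, even for a strongly convex lower level with quadratic data. For arbitrary defect we prove the analogous theorem with Clarke-type constructions in its assumptions and conclusion, provided that the subdifferential graphs are described by Lipschitz equations of full rank.

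**Key words.** nonsmooth bilevel optimization, KKT reformulation, M-stationarity, coderivative, nonunique multipliers, constraint qualifications

**AMS subject classifications.** 90C30, 90C31, 90C33, 90C46, 49J53

## 1. Introduction

We study the optimistic bilevel program

$$
\min_{x,y}\{F(x,y)\mid G(x)\le 0,\ y\in S(x)\},\qquad S(x):=\operatorname*{argmin}_y\{f(x,y)\mid g(x,y)\le0\}, \tag{P}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $G=(G_1,\dots,G_k)$ and $g=(g_1,\dots,g_p)$. All functions are locally Lipschitz, and $f(x,\cdot)$, $g_i(x,\cdot)$ are convex. We write $z=(x,y)$ and $g_0:=f$. With the complementarity set

$$\Pi:=\{(a,u)\in\mathbb R^p\times\mathbb R^p\mid a\le0,\ u\ge0,\ \langle a,u\rangle=0\},$$

the KKT reformulation of (P) reads

$$
\min_{z,u}\Big\{F(z)\ \Big|\ G(x)\le0,\ \ 0\in\partial_yf(z)+\sum_{i=1}^pu_i\partial_yg_i(z),\ \ (g(z),u)\in\Pi\Big\}. \tag{1.1}
$$

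Let $\Lambda(\bar z)$ be the set of $u$ for which $(\bar z,u)$ is feasible in (1.1). We call $(\bar z,u,\bar t)$ a *KKT triple* if $u\in\Lambda(\bar z)$, $\bar t^i\in\partial_yg_i(\bar z)$ for $i=0,\dots,p$, and $\bar t^0+\sum_{i\ge1}u_i\bar t^i=0$. The corresponding limiting coderivatives are abbreviated by $D_i:=D^*(\partial_yg_i)(\bar z|\bar t^i)$.

**DEFINITION 1.1** (M-stationarity [7]). *A KKT triple $(\bar z,u,\bar t)$ is M-stationary if there are $\alpha\in\mathbb R^k_+$, $\beta\in\mathbb R^p$ and $\gamma\in\mathbb R^m$ such that*

$$0\in\partial F(\bar z)+\sum_{j=1}^k\alpha_j(\partial G_j(\bar x),0)+\partial\langle\beta,g\rangle(\bar z)+D_0(\gamma)+\sum_{i=1}^pD_i(u_i\gamma), \tag{1.2}$$

$$\alpha_jG_j(\bar x)=0,\qquad \beta_ig_i(\bar z)=0,\qquad u_i\langle\bar t^i,\gamma\rangle=0\qquad\text{for all } i,j\ge1, \tag{1.3}$$

$$\big(\beta_i>0\ \wedge\ \langle\bar t^i,\gamma\rangle>0\big)\ \vee\ \beta_i\langle\bar t^i,\gamma\rangle=0\qquad\text{whenever } u_i=g_i(\bar z)=0. \tag{1.4}$$

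*The point $\bar z$ is P-M-stationary if it belongs to some M-stationary KKT triple.*

Our starting point is the following theorem of Dempe and Zemkoho.

**THEOREM 1.2** ([7, Theorem 5.2]). *Let $(\bar z,\bar u)$ be a local solution of (1.1). For every KKT triple $(\bar z,\bar u,\bar t)$, assume that*

$$v^i\in D_i(0),\quad v^0+\dots+v^p=0\quad\Longrightarrow\quad v^0=\dots=v^p=0, \tag{1.5}$$

$$\alpha\ge0,\quad \text{(1.2)–(1.4) hold with } u=\bar u \text{ and } F=0\quad\Longrightarrow\quad(\alpha,\beta,\gamma)=0. \tag{1.6}$$

*Then one of these triples is M-stationary.*

In [7], condition (1.6) is written with an auxiliary upper bound on $\|\gamma\|$. We read the vanishing of that bound as $\gamma=0$.

Condition (1.6) is restrictive. If $g$ does not depend on $x$, for example, any linear relation among the subgradients $\bar t^i$ of the active constraints makes the theorem inapplicable; see Remark 4.2. For smooth data, the failure of the usual constraint qualifications under nonunique multipliers is analyzed by Gfrerer and Ye [9]. Related difficulties with explicit multipliers are studied in [1, 3, 6].

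Two remedies have been pursued. The first keeps the multiplier $\bar u$ and weakens (1.6) to calmness [7], to a constant positive linear dependence condition [17], or to asymptotic regularity [13]. The second removes the multiplier from the problem. The work closest to ours is that of Gfrerer [8] and Gfrerer and Ye [10]. They admit nonunique multipliers for $C^2$ constraints independent of $x$, under a constant-rank-type or a 2-nondegeneracy assumption, and obtain a different optimality system. Recent contributions include a directional first-order approach [2] and coderivative conditions for set-valued inner problems under a qualification condition on the whole inner mapping [16].

We keep the data class and the optimality system of [7]. The abnormal multiplier $\beta$ is now allowed to range over a subspace $W$ of linear relations among the $\bar t^i$, and the lower-level multiplier is sought in the polytope $U=(\bar u+W)\cap\mathbb R^p_+$. The *defect* $d\le\dim U$ counts the linearly independent functions among $\langle u-u',g\rangle$, $u,u'\in U$. Three assumptions, stated in Section 4, are used:

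- (A1), a partial calmness condition, which holds at local solutions of (P) if the lower level is uniformly strongly convex;
- (A2), a relaxation of (1.5) and of the part of (1.6) with $\gamma=0$, in which $\beta\in W$ replaces $\beta=0$;
- (A3), a flatness condition, which holds if $g$ does not depend on $x$ or if $U$ is a singleton.

The results are as follows.

1. Under (A1)–(A3) and $d\le1$, conditions (1.2)–(1.4) hold at some $u\in U$ (Theorem 5.1). The choice $W=\{0\}$ recovers Theorem 1.2.
2. Theorem 5.1 applies to a problem for which, at every multiplier, no condition on the constraints alone can guarantee M-stationarity (Subsection 7.1). It is therefore out of reach of the first remedy.
3. The theorem is false for $d=2$ (Subsection 7.2), and the requirement $\beta\in W$ cannot be omitted (Subsection 7.3).
4. For arbitrary $d$, the theorem remains true with Clarke-type constructions in (A2) and (1.2), if the subdifferential graphs are given by Lipschitz equations of full rank (Theorem 6.1). The M-type sign condition (1.4) is retained.

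Sections 2 and 3 contain the variational and polyhedral tools, and Section 4 introduces a reduced form of (1.1). The optimality conditions are proved in Sections 5 and 6, and the examples follow in Section 7. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $C$ denotes constants that may change from line to line.

## 2. Tools from variational analysis

We write $\widehat N$ and $N$ for the regular and limiting normal cones, and $\widehat\partial$ and $\partial$ for the corresponding subdifferentials [14]. Clarke's subdifferential and generalized Jacobian [5] are denoted by $\bar\partial$. By definition, $v\in D_i(\gamma)$ means $(v,-\gamma)\in N_{\operatorname{gph}\partial_yg_i}(\bar z,\bar t^i)$. These graphs are closed, because the subgradient inequality passes to the limit.

**PROPOSITION 2.1** (Lipschitzian constraint systems [14, Example 9.44, Corollary 10.50]). *Let $A$, $B$ be closed, let $\Phi$ be locally Lipschitz, and let $\bar\xi\in\Sigma:=A\cap\Phi^{-1}(B)$. Suppose that $v=0$ is the only $v\in N_B(\Phi(\bar\xi))$ with $0\in\partial\langle v,\Phi\rangle(\bar\xi)+N_A(\bar\xi)$. Then*

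$$N_\Sigma(\bar\xi)\subseteq\bigcup_{v\in N_B(\Phi(\bar\xi))}\partial\langle v,\Phi\rangle(\bar\xi)+N_A(\bar\xi),$$

*and $\operatorname{dist}(\xi,\Sigma)\le C\operatorname{dist}(\Phi(\xi),B)$ for all $\xi\in A$ near $\bar\xi$.*

The next lemma will select the lower-level multiplier. It concerns a family of functions, each of which is known to be almost minimal at $\bar\xi$ only on a part of a closed set. Nothing is assumed about the regularity of these parts.

**LEMMA 2.2** (a one-parameter Fermat rule). *Let $\Sigma$ be closed, $\bar\xi\in\Sigma$, and let $q$ be continuous and real-valued. Let $\varphi_s$, $s\in[0,1]$, be Lipschitz on a common neighborhood of $\bar\xi$, with*

$$\varphi_s(\bar\xi)=0,\qquad|\varphi_s(\xi)-\varphi_{s'}(\xi)|\le C|s-s'|\,\|\xi-\bar\xi\|. \tag{2.1}$$

*Suppose that, for each $\varepsilon>0$ and all $\xi\in\Sigma$ close enough to $\bar\xi$,*

$$\varphi_s(\xi)\ge-\varepsilon\|\xi-\bar\xi\|\qquad\text{whenever } s\in\operatorname*{argmax}_{s'\in[0,1]}s'q(\xi). \tag{2.2}$$

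*Then for every small $\varepsilon>0$ there are $s\in[0,1]$, a point $\xi^0$, and a local minimizer $\xi^1$ of $\varphi_s+5\varepsilon\|\cdot-\xi^0\|$ on $\Sigma$ with $\|\xi^1-\bar\xi\|\le\varepsilon$.*

*Proof.* Let $\bar\xi=0$ and $\Sigma_-:=\{\xi\in\Sigma\mid q(\xi)\le0\}$, and put

$$\sigma(s):=\liminf_{\xi\to0,\ \xi\in\Sigma_-\setminus\{0\}}\frac{\varphi_s(\xi)}{\|\xi\|},$$

with the value $+\infty$ if no such $\xi$ approach $0$. By (2.2), $\sigma(0)\ge0$. If $\sigma(1)\ge0$, then $\varphi_1\ge-\varepsilon\|\cdot\|$ near $0$ on $\Sigma_-$, and by (2.2) also on the rest of $\Sigma$. In this case we take $s=1$ and $\xi^0=\xi^1=0$.

Otherwise $\sigma$ is finite, and it is continuous by (2.1). For $0<\varepsilon<-\sigma(1)$, choose $s$ with $\sigma(s)=-\varepsilon$. There is $\delta\in(0,\varepsilon)$ such that, on $\Sigma_-\cap\delta\mathbb B$,

$$\varphi_s(\xi)\ge-2\varepsilon\|\xi\|,\qquad\text{and}\qquad\varphi_s(\xi)\ge-\tfrac\varepsilon4\|\xi\|\ \text{ if } q(\xi)=0. \tag{2.3}$$

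Pick $\xi^0\in\Sigma_-$ with $0<r:=\|\xi^0\|<\delta/2$ and $\varphi_s(\xi^0)<-\varepsilon r/2$. Let $\xi^1$ minimize $\varphi_s+5\varepsilon\|\cdot-\xi^0\|$ on $\Sigma_-\cap(\xi^0+r\mathbb B)$. On the boundary of the ball this function is at least $-4\varepsilon r+5\varepsilon r>0$, so $\xi^1$ lies in the open ball. Moreover,

$$\varphi_s(\xi^1)\le\varphi_s(\xi^0)<-\tfrac{\varepsilon}{2}r\le-\tfrac\varepsilon4\|\xi^1\|.$$

By (2.3), $q(\xi^1)<0$. Thus $\Sigma$ and $\Sigma_-$ coincide near $\xi^1$. ∎

## 3. The complementarity set modulo a subspace

Fix $\bar u\in\mathbb R^p_+$ and a subspace $W\subseteq\mathbb R^p$ with $W\cap\mathbb R^p_+=\{0\}$. Then $U:=(\bar u+W)\cap\mathbb R^p_+$ is a polytope. Put $E:=\operatorname{span}(U-U)\subseteq W$. Let $P$ and $Q$ be the orthogonal projectors onto $W^\perp$ and $E$, respectively, and let $\bar b:=P\bar u$.

Fix $u^\circ$ in the relative interior of $U$, and put $I_+:=\{i\mid u^\circ_i>0\}$ and $I_0:=\{i\mid u^\circ_i=0\}$. All vectors of $U$ and $E$ vanish on $I_0$. Considering $u^\circ+\tau\beta$ for small $\tau>0$ shows that

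$$\beta\in W,\quad\beta_i\ge0\ \ (i\in I_0)\quad\Longrightarrow\quad\beta\in E. \tag{3.1}$$

In the space $\mathbb R^p\times W^\perp$ we define

$$\mathcal C:=\{(a,Pu)\mid(a,u)\in\Pi\},\qquad\mathcal C_E:=\{(a,b)\mid(a-Qa,b)\in\mathcal C\}.$$

Both sets are finite unions of polyhedra. A *lift* of $(a,b)\in\mathcal C$ is a vector $u$ with $(a,u)\in\Pi$ and $Pu=b$.

**LEMMA 3.1** (lifts and a Minty-type parametrization).

(i) *Let $(a,b)\in\mathcal C$ with $b$ near $\bar b$. For each $u\in\operatorname{argmax}_U\langle a,\cdot\rangle$ we have $\langle a,u\rangle=0$, and $(a,b)$ has a lift $u'$ with $\|u'-u\|\le C\|b-\bar b\|$.*

(ii) *The map $(a,b)\mapsto a+b$ is a bijection of $\mathcal C$ onto $\mathbb R^p$ with Lipschitz inverse.*

*Proof.* (i) The face $K:=\{u\ge0\mid\langle a,u\rangle=0\}$ of $\mathbb R^p_+$ satisfies $b\in PK$. There are finitely many cones $PK$, all closed, so $\bar b\in PK$ if $b$ is near $\bar b$. As $a\le0$, the maximizers form the nonempty set $U\cap K$. Hoffman's error bound for the system $u'\in K$, $Pu'=b$ gives the lift.

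(ii) By Gordan's theorem, $W^\perp$ contains a strictly positive vector. Hence $\mathbb R^p_-\cap(c+W^\perp)$ is nonempty for each $c\in\mathbb R^p$. The optimality conditions for $a$ to be the projection of $c$ onto this polyhedron say precisely that $(a,c-a)\in\mathcal C$. So the inverse exists. Its graph is a finite union of polyhedra, so it is piecewise affine and Lipschitz. ∎

Part (ii) of the next lemma is the reason for passing from $\Pi$ to $\mathcal C$: abnormal multipliers in $W$ disappear.

**LEMMA 3.2** (normals to the reduced sets).

(i) *If $(\beta,\zeta)\in N_{\mathcal C_E}(0,\bar b)$, then $\zeta_i=0$ for $i\in I_+$, and for $i\in I_0$ either $\beta_i>0>\zeta_i$ or $\beta_i\zeta_i=0$.*

(ii) *If $\beta\in W$ and $(\beta,0)\in N_{\mathcal C}(0,\bar b)\cup N_{\mathcal C_E}(0,\bar b)$, then $\beta=0$.*

*Proof.* A finite union of polyhedra has only finitely many regular normal cones. Each limiting normal at $(0,\bar b)$ is therefore a regular normal at points $(a,b)$ arbitrarily close to $(0,\bar b)$.

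Let $(\beta,\zeta)\in\widehat N_{\mathcal C}(a,b)$ and let $u$ be any lift. Varying one coordinate of $(a,u)$ within $\Pi$, and using $\zeta\in W^\perp$, gives

$$u_i>0\Rightarrow\zeta_i=0,\qquad a_i<0\Rightarrow\beta_i=0,\qquad a_i=u_i=0\Rightarrow\beta_i\ge0\ge\zeta_i. \tag{3.2}$$

Suppose that $0\ne\beta\in W$. Then $\beta$ has a negative entry. With $\tau:=\min\{u_i/|\beta_i|\mid\beta_i<0\}$, the vector $u+\tau\beta$ is another lift. It vanishes at an index with $\beta_i<0$, contrary to (3.2). This proves (ii) for $\mathcal C$.

Now let $(\beta,\zeta)\in\widehat N_{\mathcal C_E}(a,b)$ with $b$ near $\bar b$. Since $\mathcal C_E$ is invariant under $E\times\{0\}$, we have $\beta\perp E$ and may assume $a\perp E$. Then $(a,b)\in\mathcal C$, and $\langle a,\cdot\rangle$ is constant on $U$. By Lemma 3.1(i), $a$ vanishes on $I_+$, and there is a lift $u$ with $\|u-u^\circ\|\le C\|b-\bar b\|$.

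Every $(a',u')\in\Pi$ with $a'=0$ on $I_+$ yields a point $(a',Pu')$ of $\mathcal C_E$. Hence (3.2) holds for every lift, with its last implication restricted to $i\in I_0$. Since $u$ is positive on $I_+$, assertion (i) follows.

Finally, suppose again that $0\neq\beta\in W$. By (3.1) and $\beta\perp E$, some $\beta_i$ with $i\in I_0$ is negative. The number $\tau:=\min\{u_i/|\beta_i|\mid i\in I_0,\ \beta_i<0\}$ tends to $0$ as $b\to\bar b$. So for $b$ close enough, $u+\tau\beta$ is a lift, and it contradicts (3.2) as before. ∎

## 4. A reduced KKT reformulation

Fix a KKT triple $(\bar z,\bar u,\bar t)$. Constraints inactive at $\bar z$ receive zero multipliers and are deleted, so that from now on $G(\bar x)=0$ and $g(\bar z)=0$. We treat the subgradients as variables and put

$$\Omega:=\{\omega=(z,t)\mid G(x)\le0,\ t^i\in\partial_yg_i(z),\ i=0,\dots,p\},\qquad\bar\omega:=(\bar z,\bar t),$$

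$$T(t)\beta:=\sum_{i=1}^p\beta_it^i,\qquad\bar T:=T(\bar t).$$

Choose a subspace $W$ with

$$W\subseteq\ker\bar T,\qquad W\cap\mathbb R^p_+=\{0\}, \tag{4.1}$$

and adopt the notation of Section 3. Then $(\bar z,u,\bar t)$ is a KKT triple for each $u\in U$. If the Slater condition $g(\bar x,\hat y)<0$ holds for some $\hat y$, then $\langle\bar t^i,\hat y-\bar y\rangle<0$ for $i\ge1$, so every subspace of $\ker\bar T$ satisfies (4.1).

Our assumptions are the following. The first is a partial calmness condition in the spirit of Ye and Zhu [18].

**(A1)** There is $\rho>0$ such that $F(z)+\rho\|t^0+T(t)u\|\ge F(\bar z)$ for all $(\omega,u)$ near $\{\bar\omega\}\times U$ with $\omega\in\Omega$ and $(g(z),u)\in\Pi$.

**(A2)** Whenever $\alpha\ge0$, $v^i\in D_i(0)$ and

$$0\in\sum_{j=1}^k\alpha_j(\partial G_j(\bar x),0)+\partial\langle\beta,g\rangle(\bar z)+\sum_{i=0}^pv^i,$$

we have $\beta\in W$. If in addition $\beta=0$, then $\alpha=0$ and all $v^i=0$.

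**(A3)** Every $\beta\in E$ is *flat*, meaning that $\langle\beta,g(z)-g(z')\rangle=o(\|\omega-\omega'\|)$ as $\omega,\omega'\to\bar\omega$ in $\Omega$.

The *defect* $d$ is the dimension of the space of germs at $\bar\omega$ of the functions $\Omega\ni\omega\mapsto\langle\beta,g(z)\rangle$, $\beta\in E$. Thus $d\le\dim U$, and relations that hold identically among the constraints do not contribute to $d$. No bound on $\dim W$ will be needed.

**PROPOSITION 4.1** (sufficient conditions for the assumptions).

(i) *If $(\bar z,\bar u)$ solves (1.1) locally and (1.5), (1.6) hold at the given triple, then (A1)–(A3) hold with $W=\{0\}$, and $d=0$.*

(ii) *If $\bar z$ solves (P) locally and $f(x,\cdot)$ is strongly convex with a modulus $c>0$ independent of $x$ near $\bar x$, then (A1) holds.*

(iii) *Let $g_i(z)=g_i^0(z)+g_i^1(y)$ for $i\ge1$, with $g_i^0$ continuously differentiable and $g_i^1$ convex. Then every $\beta\in\ker\bar T$ with $\sum_i\beta_i\nabla_xg_i^0(\bar z)=0$ is flat. In particular, (A3) holds if $g$ does not depend on $x$.*

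*Proof.* We first record a consequence of (A2). Apply Proposition 2.1 to the map $\omega\mapsto(G(x),(z,t^0),\dots,(z,t^p))$. The second part of (A2) supplies the qualification condition, and we obtain

$$N_\Omega(\bar\omega)\subseteq\Big\{(z^*,-\gamma^0,\dots,-\gamma^p)\ \Big|\ z^*\in\sum_j\alpha_j(\partial G_j(\bar x),0)+\sum_{i=0}^pD_i(\gamma^i),\ \alpha\ge0\Big\}. \tag{4.2}$$

(i) Taking $\gamma=0$ in (1.6) and then using (1.5) gives (A2). Since $E=\{0\}$, (A3) holds and $d=0$. By (4.2), condition (1.6) makes Proposition 2.1 applicable at $(\bar\omega,\bar u)$ to the system

$$\omega\in\Omega,\qquad\big(t^0+T(t)u,\ (g(z),u)\big)\in\{0\}\times\Pi.$$

Its error bound, local optimality and the Lipschitz continuity of $F$ yield (A1).

(ii) Let $(\omega,u)$ be as in (A1) and $r:=t^0+T(t)u$. Then $y$ minimizes $f(x,\cdot)-\langle r,\cdot\rangle$ on the lower-level feasible set. By strong convexity, the unique $y'\in S(x)$ satisfies $\|y-y'\|\le\|r\|/c$. Since $r$ is small, $F(x,y')\ge F(\bar z)$, and (A1) follows.

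(iii) We have $t^i-\nabla_yg_i^0(z)\in\partial g_i^1(y)$ on $\Omega$. The subgradient inequalities at $y$ and $y'$ give

$$g_i(z)-g_i(z')=\langle(\nabla_xg_i^0(\bar z),\bar t^i),z-z'\rangle+o(\|z-z'\|)$$

as $\omega,\omega'\to\bar\omega$ in $\Omega$. Multiply by $\beta_i$ and sum. ∎

**REMARK 4.2** (flat relations are excluded by Theorem 1.2). If $\beta\ne0$ is flat, then $0\in\partial\langle\beta,g\rangle(\bar z)\times\{0\}+N_\Omega(\bar\omega)$. In view of (4.2), conditions (1.5) and (1.6) cannot both hold.

We now replace $u$ by $b=Pu$. Write $\xi=(\omega,b)$ and $\bar\xi=(\bar\omega,\bar b)$, and define

$$\Xi:=\{\xi\in\Omega\times W^\perp\mid(g(z),b)\in\mathcal C\},\qquad\Xi_E:=\{\xi\in\Omega\times W^\perp\mid(g(z),b)\in\mathcal C_E\}.$$

The eliminated part of the multiplier becomes a parameter of the objective. For $u\in U$, let

$$r_u(\xi):=t^0+T(t)u+\bar T(b-\bar b),\qquad\phi_u(\xi):=F(z)-F(\bar z)+\rho\|r_u(\xi)\|.$$

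The map $r_u$ is affine and vanishes at $\bar\xi$. Since $\bar T(u-u')=0$ for $u,u'\in U$,

$$|\phi_u(\xi)-\phi_{u'}(\xi)|\le C\|u-u'\|\,\|\xi-\bar\xi\|. \tag{4.3}$$

**LEMMA 4.3** (properties of the reduced problem).

(i) *Under (A1), $\phi_u(\xi)\ge-C\|\xi-\bar\xi\|^2$ for all $\xi\in\Xi$ near $\bar\xi$ and all $u\in\operatorname{argmax}_U\langle g(z),\cdot\rangle$.*

(ii) *Under (A2), the systems defining $\Xi$ and $\Xi_E$ satisfy the hypothesis of Proposition 2.1 at $\bar\xi$, with $A=\Omega\times W^\perp$ and $\Phi(\xi)=(g(z),b)$.*

*Proof.* (i) Take the lift $u'$ of $(g(z),b)$ from Lemma 3.1(i). By (4.1), $\bar T(u'-u)=\bar T(b-\bar b)$. Hence

$$t^0+T(t)u'-r_u(\xi)=(T(t)-\bar T)(u'-u)=O(\|\xi-\bar\xi\|^2).$$

Now apply (A1) to $(\omega,u')$.

(ii) Let $(\beta,\zeta)$ be a normal as in that hypothesis. The $b$-component gives $\zeta=0$, and the $t$-components give $\gamma^i=0$ in (4.2). Thus $\beta\in W$ by (A2), and $\beta=0$ by Lemma 3.2(ii). ∎

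The maximizers in (i) play the role that directional multipliers have for smooth data in [9, 10].

## 5. M-stationarity for defect at most one

**THEOREM 5.1** (M-stationarity in the presence of abnormal multipliers). *Let $(\bar z,\bar u,\bar t)$ be a KKT triple, and let $W$ satisfy (4.1). Assume (A1)–(A3) and $d\le1$. Then $(\bar z,u,\bar t)$ is M-stationary for some $u\in U$, with*

$$\|\gamma\|\le\rho\qquad\text{and}\qquad\langle\bar t^i,\gamma\rangle=0\quad\text{for all } i\in I_+.$$

*In particular, $\bar z$ is P-M-stationary. If $d=0$, the conclusion holds for every $u\in U$.*

*Proof.* *Step 1: a segment of multipliers.* Let $d=1$. On $\Omega$ near $\bar\omega$, each function $\langle u-\bar u,g\rangle$, $u\in U$, is a multiple of one fixed function, with a coefficient affine in $u$. Let $u^0$ and $u^1$ minimize and maximize this coefficient on $U$. If $d=0$, let $u^0=u^1$ be any point of $U$. Put

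$$u^s:=(1-s)u^0+su^1,\qquad q(\xi):=\langle u^1-u^0,g(z)\rangle.$$

In both cases, for $\omega\in\Omega$ near $\bar\omega$ we have $\|Qg(z)\|\le C|q(\xi)|$ and

$$s\in\operatorname*{argmax}_{s'\in[0,1]}s'q(\xi)\quad\Longrightarrow\quad u^s\in\operatorname*{argmax}_U\langle g(z),\cdot\rangle. \tag{5.1}$$

*Step 2: passing from $\Xi$ to $\Xi_E$.* Let $\xi\in\Xi_E$ be near $\bar\xi$. Then $\operatorname{dist}((g(z),b),\mathcal C)\le\|Qg(z)\|$. By Lemma 4.3(ii) and the error bound, there is $\xi'\in\Xi$ with

$$\|\xi'-\xi\|\le C|q(\xi)|.$$

Flatness of $u^1-u^0$ gives $q(\xi)=o(\|\xi-\bar\xi\|)$. For $\xi$ close enough to $\bar\xi$ it also gives $|q(\xi')-q(\xi)|\le|q(\xi)|/2$. Thus $q(\xi')$ and $q(\xi)$ have the same sign or both vanish.

If $s$ maximizes $s'q(\xi)$ on $[0,1]$, then by (5.1) we may apply Lemma 4.3(i) to $\xi'$ and $u^s$. The functions $\phi_u$ are Lipschitz near $\bar\xi$ uniformly in $u\in U$, so

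$$\phi_{u^s}(\xi)\ge\phi_{u^s}(\xi')-C\|\xi'-\xi\|\ge-o(\|\xi-\bar\xi\|),$$

uniformly in such $s$. Together with (4.3), this verifies the hypotheses of Lemma 2.2 for $\Sigma=\Xi_E$ and $\varphi_s=\phi_{u^s}$.

*Step 3: the multipliers.* Apply Fermat's rule and the Lipschitzian sum rule at the local minimizers given by Lemma 2.2. Then let $\varepsilon\downarrow0$ along a subsequence. The subgradients of $F$ and of the norm are bounded, and $\partial F$ and $N_{\Xi_E}$ have closed graphs. We obtain $u\in[u^0,u^1]$, $z^*\in\partial F(\bar z)$ and $\gamma\in\rho\mathbb B$ with

$$-\big(z^*,\ \gamma,\ u_1\gamma,\dots,u_p\gamma,\ \bar T^\top\gamma\big)\in N_{\Xi_E}(\bar\xi).$$

By Lemma 4.3(ii) and Proposition 2.1, there is $\beta$ such that $(\beta,-\bar T^\top\gamma)\in N_{\mathcal C_E}(0,\bar b)$ and

$$-(z^*,\gamma,u_1\gamma,\dots,u_p\gamma)\in\partial\langle\beta,g\rangle(\bar z)\times\{0\}+N_\Omega(\bar\omega).$$

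Now (4.2) gives (1.2). Since $u$ vanishes on $I_0$, Lemma 3.2(i) gives (1.3), (1.4) and the assertion on $I_+$. ∎

By Proposition 4.1(i), Theorem 5.1 contains Theorem 1.2. In the following special case all assumptions can be read off the data.

**COROLLARY 5.2** (strongly convex lower level). *Let $\bar z$ be a local solution of (P). Suppose that $f(x,\cdot)$ is strongly convex uniformly in $x$ near $\bar x$, that the Slater condition holds at $\bar x$, and that $\nabla_yg_i$, $i=0,\dots,p$, exist and are Lipschitz near $\bar z$. For the active upper-level constraints, suppose that $0\in\sum_j\alpha_j\partial G_j(\bar x)$ and $\alpha\ge0$ imply $\alpha=0$. Then $\bar z$ is P-M-stationary if $\Lambda(\bar z)$ is a singleton, or if $\dim\Lambda(\bar z)=1$ and $g$ does not depend on $x$.*

*Proof.* The Slater condition yields a KKT triple and allows the choice $W=\ker\bar T$, for which $U=\Lambda(\bar z)$. Here $D_i(0)=\{0\}$, and the $y$-component of the inclusion in (A2) reads $\bar T\beta=0$. Hence (A2) holds. Proposition 4.1(ii) gives (A1). Assumption (A3) is trivial in the first case and follows from Proposition 4.1(iii) in the second. ∎

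## 6. M-stationarity for arbitrary defect

For $d\ge2$ the objects in (1.2) must in general be enlarged; see Subsection 7.2. In this section we assume:

**(A4)** Near $(\bar z,\bar t^i)$, $i=0,\dots,p$, the graph of $\partial_yg_i$ is the zero set of a Lipschitz map $R_i$ into $\mathbb R^m$, and all matrices in $\bar\partial R_i(\bar z,\bar t^i)$ have rank $m$.

If $\nabla_yg_i$ is Lipschitz, take $R_i(z,t^i)=t^i-\nabla_yg_i(z)$. If $(x,v)\mapsto\operatorname{prox}_{g_i(x,\cdot)}(v)$ is locally Lipschitz, as it is for every convex function of $y$ alone, take $R_i(z,t^i)=y-\operatorname{prox}_{g_i(x,\cdot)}(y+t^i)$. In the latter case the $y$-block and the $t^i$-block of each generalized Jacobian differ by the identity, which gives the rank condition. Define

$$\bar D_i(\gamma):=\{v\mid(v,-\gamma)=M^\top\pi\ \text{ for some } M\in\bar\partial R_i(\bar z,\bar t^i),\ \pi\in\mathbb R^m\}.$$

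For $C^2$ functions and the first choice of $R_i$, we have $\bar D_i=D_i$. The *Clarke form* of (1.2) or (A2) is obtained by replacing $\partial F$, $\partial G_j$, $\partial\langle\beta,g\rangle$ and $D_i$ with $\bar\partial F$, $\bar\partial G_j$, $\sum_i\beta_i\bar\partial g_i$ and $\bar D_i$.

**THEOREM 6.1** (arbitrary defect). *Let $(\bar z,\bar u,\bar t)$ be a KKT triple, and let $W$ satisfy (4.1). Assume (A1), (A3), (A4) and the Clarke form of (A2). Then the Clarke form of (1.2) holds for some $u\in U$, $\alpha\ge0$, $\beta\in E^\perp$ and $\gamma\in\rho\mathbb B$ satisfying*

$$\langle\bar t^i,\gamma\rangle=0\quad(i\in I_+),\qquad\beta_i\ge0,\quad\beta_i\langle\bar t^i,\gamma\rangle\ge0\quad(i\in I_0). \tag{6.1}$$

*In particular, (1.3) and (1.4) hold.*

Fixed-point proofs of multiplier rules are classical; see Halkin [11]. One-sided refinements of (1.4) such as (6.1) were obtained by Harder [12], by a topological argument, for smooth programs with complementarity constraints.

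*Proof.* *Step 1: a measure of nonstationarity.* Put

$$\Psi(\omega):=\big(F(z)-F(\bar z),\ G(x),\ g(z),\ R_0(z,t^0),\dots,R_p(z,t^p)\big).$$

Let $\mathcal J$ be the compact convex set of matrices whose row blocks are chosen independently from the Clarke derivatives at $\bar\omega$ of $F$, the $G_j$, the $g_i$ and the $R_i$. Let $\mathcal M$ be the closed convex cone of all $\mu=(\kappa,\alpha,\beta,\pi,\gamma)$ with

$$\alpha\ge0,\qquad\beta\in E^\perp,\qquad\pi\in(\mathbb R^m)^{p+1},\qquad\|\gamma\|\le\rho\kappa.$$

Given $\mu\in\mathcal M$, a matrix $M$ and $u\in U$, define

$$\delta:=-M^\top(\kappa,\alpha,\beta,\pi)-(0,\gamma,u_1\gamma,\dots,u_p\gamma),\qquad\chi:=\bar T^\top\gamma,$$

$$(\hat a_i,\hat u_i):=\begin{cases}(0,\,-\chi_i),&i\in I_+,\\ \big(\min\{\beta_i,0\},\ \max\{0,\min\{\beta_i,-\chi_i\}\}\big),&i\in I_0,\end{cases}$$

$$\Delta:=\|\delta\|^2+\langle\beta,\hat a\rangle-\langle\chi,\hat u\rangle.$$

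The function $\Delta$ is continuous and nonnegative. It vanishes exactly when $\delta=0$ and (6.1) holds. A zero with $M\in\mathcal J$ and $\kappa>0$ proves the theorem after division by $\kappa$. Suppose that there is no such zero.

At a zero with $M\in\mathcal J$ and $\kappa=0$ we have $\gamma=0$, so the Clarke form of (A2) gives $\beta\in W$. Then (3.1), (6.1) and $\beta\perp E$ give $\beta=0$. The second part of (A2) and the rank condition now yield $\mu=0$. By compactness, there are $\varepsilon>0$ and a compact convex neighborhood $\mathcal J'$ of $\mathcal J$ such that

$$\Delta\ge3\varepsilon\qquad\text{whenever }\mu\in\mathcal M,\ \|\mu\|=1,\ M\in\mathcal J',\ u\in U. \tag{6.2}$$

*Step 2: trial points.* On $\mathcal K:=(\mathcal M\cap\mathbb B)\times\mathcal J'\times U$, the vectors $\delta$, $\hat a$, $\hat u$ are bounded by a constant $C_0$. By (A3),

$$\eta(\tau):=\sup\{\|Qg(z)\|\mid\omega\in\Omega,\ \|\omega-\bar\omega\|\le C_0\tau\}=o(\tau).$$

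For small $\tau>0$ and a point of $\mathcal K$, put $\omega:=\bar\omega+\tau\delta$, and let $e$ be the projection of $Qg(z)$ onto $\eta(\tau)\mathbb B$. Use Lemma 3.1(ii) to define $(a,b)\in\mathcal C$ by

$$a+b=\tau\hat a+\bar b+\tau P\hat u+e. \tag{6.3}$$

Since $(\tau\hat a,u^\circ+\tau\hat u)\in\Pi$, the same lemma gives, uniformly on $\mathcal K$,

$$(a,b)=(\tau\hat a,\ \bar b+\tau P\hat u)+o(\tau). \tag{6.4}$$

With $\xi:=(\omega,b)$, consider the linear form

$$\ell(\mu'):=\kappa'\varepsilon\tau+\langle(\kappa',\alpha',\beta',\pi'),\Psi(\omega)\rangle-\langle\beta',a\rangle+\langle\gamma',r_u(\xi)\rangle.$$

All these objects depend continuously on $(\mu,M,u)\in\mathcal K$.

*Step 3: a fixed point.* Assign to $(\mu,M,u)$ the set

$$\operatorname*{argmax}_{\mathcal M\cap\mathbb B}\ell\ \times\ \{M'\in\mathcal J'\mid\Psi(\omega)=\tau M'\delta\}\ \times\ \operatorname*{argmax}_U\langle g(z),\cdot\rangle.$$

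For small $\tau$ the middle factor is nonempty, by the mean value theorem and the upper semicontinuity of generalized Jacobians [5, Section 2.6]. The assignment has closed graph and convex values, so Kakutani's theorem provides a fixed point. At this point, (6.4) and $\bar TP=\bar T$ give

$$\ell(\mu)=\tau(\kappa\varepsilon-\Delta)+o(\tau).$$

If the maximum $\ell(\mu)$ were positive, then $\|\mu\|=1$, and (6.2) would give $\ell(\mu)<0$ for small $\tau$. Hence $\ell\le0$ on $\mathcal M$, which means

$$R_i(z,t^i)=0\ \ (i=0,\dots,p),\qquad G(x)\le0,\qquad g(z)-a\in E,\qquad\phi_u(\xi)\le-\varepsilon\tau.$$

In particular $\omega\in\Omega$, so $e=Qg(z)$. Applying $Q$ to (6.3) gives $Qa=Qg(z)$, and therefore $a=g(z)$. Thus $\xi\in\Xi$, the multiplier $u$ maximizes $\langle g(z),\cdot\rangle$ on $U$, and $\|\xi-\bar\xi\|=O(\tau)$. For small $\tau$ this contradicts Lemma 4.3(i). ∎

## 7. Examples

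In all three examples, $\bar z=0$ solves (P) locally, the lower level is uniformly strongly convex, and the Slater condition holds. In particular, (A1) is satisfied.

**7.1. No constraint qualification for (1.1) applies.** For $x\in\mathbb R^2$ and $y\in\mathbb R^4$, let

$$G_1=2x_2-x_1,\qquad G_2=-2x_2-x_1,\qquad f=y_1+\tfrac12\|y\|^2,$$

$$g_1=x_1(x_2-y_2)-y_1+|y_3|,\qquad g_2=-x_1(x_2-y_2)-y_1+|y_4|.$$

For feasible $x$, the KKT conditions show that $S(x)=\{(0,x_2,0,0)\}$. So the origin is optimal for both objectives $F_\pm:=\pm(y_2-x_2)$, and $\Lambda(0)=\{u\ge0\mid u_1+u_2=1\}$.

Take $\bar t^1=\bar t^2=-\bar t^0=(-1,0,0,0)$ and $W=\mathbb R(1,-1)$. We have $D_0(0)=\{0\}$, while $D_1(0)$ and $D_2(0)$ are the $y_3$-axis and the $y_4$-axis. The $y_1$-component in (A2) gives $\beta\in W$, and the second part of (A2) follows from linear independence. Proposition 4.1(iii) gives (A3), and $d\le1$. Hence Theorem 5.1 applies to both objectives.

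For any KKT triple at the origin, the components of (1.2) belonging to $x_1$, $x_2$ and $y_2$ are

$$\alpha_1+\alpha_2+(u_1-u_2)\gamma_2=0,\qquad2(\alpha_1-\alpha_2)=\pm1,\qquad\gamma_2=\mp1.$$

They imply $\pm(u_1-u_2)\ge\frac12$. Thus, for every $u\in\Lambda(0)$, the point $(0,u)$ minimizes a linear objective in (1.1) without being M-stationary for it. Any condition on the constraints that guarantees M-stationarity at a prescribed multiplier therefore fails at all multipliers. The example also shows that $u$ cannot be prescribed when $d=1$.

**7.2. Theorem 5.1 fails for defect two.** We use a circle with a moving gap, a variant of the classical continuous multifunctions of the disc without fixed points; cf. [15]. A related conflict between variational and topological methods was found by Bressan [4].

*The lower level.* Let $n_1,n_2,n_3\in\mathbb R^2$ be the vertices of an equilateral triangle $V$ centered at $0$, with $\|n_i\|=4$. Then $2\mathbb B\subseteq V$. Put $\theta:=1/100$. The variables are $x=(c,s,w,e)\in\mathbb R\times(\mathbb R^2)^3$ and $y=(y_0,y_1,y')\in\mathbb R\times\mathbb R\times\mathbb R^2$. There are no upper-level constraints. Let

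$$H:=c(s-y')-\theta y_1e,\qquad f:=y_0+\tfrac12\|y\|^2,\qquad g_i:=\langle n_i,H\rangle-y_0\quad(i=1,2,3).$$

With $\lambda:=\sum_iu_in_i$, the KKT conditions give

$$y_0=\max_i\langle n_i,H\rangle\ge0,\qquad\sum_iu_i=1+y_0,\qquad H\in N_V\Big(\frac{\lambda}{1+y_0}\Big),$$

$$y'=c\lambda,\qquad y_1=\theta\langle\lambda,e\rangle. \tag{7.1}$$

At the origin, $\Lambda(0)$ is the unit simplex. Assumptions (A2) and (A3) hold with $W=\{\beta\mid\sum_i\beta_i=0\}$, and $d=2$.

*The upper level.* Let $Z$ be the compact set of pairs $(s,w)$ with $\|s\|=1$, $\|w\|\le5$ and

$$\angle(s,w)\ge\min\{\|w\|-\tfrac12,\,1\}\qquad\text{if }\|w\|>\tfrac12.$$

It has three properties.

- (a) Each $w\in5\mathbb B$ occurs in some pair of $Z$.
- (b) On $Z$ we have $\|s-w\|\ge1/5$. This is clear if $\|w\|\le3/4$. Otherwise $\|s-w\|\ge\sin(1/4)$.
- (c) If $(s,w)\in Z$ and $w'\in5\mathbb B$ is close to $w$, then $(s',w')\in Z$ for some $s'$ with $\|s'-s\|\le C\|w'-w\|$, where $C$ is an absolute constant. To see this, rotate $s$ out of the forbidden arc. Its length is Lipschitz in $w$, and so is its midpoint for $\|w\|\ge1/4$.

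Let $K$ be the closed cone $\mathbb R_+(\{1\}\times Z)$. For a large constant $L$, define

$$F_0(c,s,w):=\max_{\|l\|\le5}\{2\langle l,w\rangle-c\|l\|^2\}-\frac c{100}+L\operatorname{dist}((c,s,w),K),$$

$$F:=F_0(c,s,w)+y_1/\theta+L\|e-y'+2w\|.$$

Both functions are Lipschitz and positively homogeneous, and $F_0(1,s,w)=\|w\|^2-1/100$ for $(s,w)\in Z$.

*The origin is a local solution.* Let $y\in S(x)$. Comparison with the feasible point $(\max_i\langle n_i,cs\rangle,0,0)$ shows that $y_0=O(\|x\|^2)$ and $\|y\|=O(\|x\|)$ as $x\to0$. Thus every cluster point of $\big((x,y_1,y')/\|x\|,\lambda\big)$ lies in the compact set

$$\Gamma:=\{(x,y_1,y',\lambda)\mid\|x\|=1,\ \lambda\in V,\ H\in N_V(\lambda),\ \text{(7.1) holds}\}.$$

It suffices to show that $F>0$ on $\Gamma$ for large $L$. By compactness, we need only consider points where both terms multiplied by $L$ vanish. There $c>0$, since $c=0$ would force $x=0$.

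Rescale to $c=1$. Then $(s,w)\in Z$, $e=\lambda-2w$ and $\|e\|\le14$. The inclusion $H\in N_V(\lambda)$ says that $\lambda$ is the projection of $s-\theta^2\langle\lambda,e\rangle e$ onto $V$. As $s\in V$, we get $\|\lambda-s\|\le784\,\theta^2<1/10$. By (b),

$$F=\|w-\lambda\|^2-\tfrac1{100}>0.$$

*The origin is not P-M-stationary.* Suppose that (1.2) holds with some $u\in\Lambda(0)$ and $z^*\in\partial F(0)$, and let $\lambda=\sum_iu_in_i$. Consider directions satisfying $y_0=0$ and (7.1). They are annihilated by all $\nabla g_i(0)$ and by the derivative of $\nabla_yf+\sum_iu_i\nabla_yg_i$ at $0$. Hence they are orthogonal to $z^*$. Restricting further to $e=c\lambda-2w$ and using the sum rule for $\partial F(0)$, we obtain $0\in\partial\psi(0)$, where

$$\psi(c,s,w):=F_0(c,s,w)+c\|\lambda\|^2-2\langle\lambda,w\rangle.$$

So $\psi$ has a sequence of regular subgradients tending to zero. We rule out each possible location of their base points.

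Outside $K$, motion toward a nearest point of $K$ decreases $\psi$ at a rate of at least one, if $L$ is large enough (uniformly in $\lambda\in V$). At the origin, (a) provides a direction $(1,s,\lambda)$ with $\psi(1,s,\lambda)=-1/100$. In both cases the regular subgradients are bounded away from zero.

By homogeneity, we may therefore assume that the base points are $(1,s,w)$ with $(s,w)\in Z$. There $\psi=\|w-\lambda\|^2-1/100$. Homogeneity also gives $\psi(1,s,w)=\langle v,(1,s,w)\rangle$ for each $v\in\widehat\partial\psi(1,s,w)$. Along our sequence, then, $\|w-\lambda\|\to1/10$. Move $w$ toward $\lambda$ and adjust $s$ by (c). This decreases $\psi$ at a rate of at least $2\|w-\lambda\|/(1+C)$, so these subgradients cannot tend to zero either.

**7.3. The requirement $\beta\in W$ cannot be omitted.** For $x\in\mathbb R$ and $y\in\mathbb R^2$, let

$$h(y):=\max_{\mu\ge0}\{\mu y_1+\mu^2y_2-\tfrac12\mu^4\},$$

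$$f:=h(y)+\tfrac12\|y\|^2-xy_2,\qquad g:=-y_1,\qquad F:=\tfrac35x-y_2.$$

The function $h$ is convex and nondecreasing in $y_1$, and $h(0,s)=\frac12\max\{s,0\}^2$. Hence $S(x)=\{(0,\min\{x/2,x\})\}$, and the origin is the unique solution of (P). Here $\Lambda(0)=\{0\}$, $\bar t^0=0$, $W=\{0\}$ and $d=0$. Assumptions (A1), (A3) and the second part of (A2) hold.

Put $\mu_0(s):=(\frac23\max\{s,0\})^{1/2}$ and consider $y=(y_1,s)$. If $y_1<-\mu_0^3$, the only maximizer in the definition of $h$ is $0$. If $y_1=-\mu_0^3$, the maximizers are $0$ and $\mu_0$. Otherwise the maximizer is the unique root $\mu>\mu_0$ of $y_1=2\mu^3-2\mu s$. Consequently,

$$\operatorname{gph}\partial h=\big\{(2\mu^3-2\mu s-c,\ s,\ a,\ a\mu)\ \big|\ s\in\mathbb R,\ a,c\ge0,\ ac=0,\ \mu=\max\{a,\mu_0(s)\}\big\}.$$

Vary $s$ with $a$ and $c$ fixed. The one-sided derivatives of the first coordinate tend to $0$ as the point approaches the origin, and those of the last coordinate lie in $[0,1/3]$. Testing regular normals against these curves and passing to the limit gives

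$$v\in D^*(\partial h)(0|0)(\gamma)\quad\Longrightarrow\quad|v_2|\le|\gamma_2|/3.$$

However, the $x$- and $y_2$-components of (1.2) require $\gamma_2=3/5$ and $v_2=2/5$ for such a $v$. So the origin is not P-M-stationary.

## 8. Conclusion and open questions

Under (A1)–(A3), the M-stationarity conditions of [7] survive linear dependence of the lower-level constraints when the defect is at most one, and they can fail when it is two. Their Clarke form holds for every defect if, in addition, (A4) and the Clarke form of (A2) are satisfied.

Two restrictions remain. Assumption (A2) still contains the qualification condition (1.5), and we do not know how far that condition can be relaxed for general Lipschitz data. We also do not know whether the flatness assumption (A3) is needed in Theorem 5.1.

## REFERENCES

[1] L. Adam, R. Henrion, and J. Outrata, *On M-stationarity conditions in MPECs and the associated qualification conditions*, Math. Program., 168 (2018), pp. 229–259.

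[2] K. Bai, W. Yao, J. J. Ye, and J. Zhang, *Directional first order approach for a class of bilevel programs*, arXiv:2602.22573, 2026.

[3] M. Benko and P. Mehlitz, *On implicit variables in optimization theory*, J. Nonsmooth Anal. Optim., 2 (2021).

[4] A. Bressan, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim., 45 (2007), pp. 2054–2064.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] S. Dempe and J. Dutta, *Is bilevel programming a special case of a mathematical program with complementarity constraints?*, Math. Program., 131 (2012), pp. 37–48.

[7] S. Dempe and A. B. Zemkoho, *KKT reformulation and necessary conditions for optimality in nonsmooth bilevel optimization*, SIAM J. Optim., 24 (2014), pp. 1639–1669.

[8] H. Gfrerer, *Linearized M-stationarity conditions for general optimization problems*, Set-Valued Var. Anal., 27 (2019), pp. 819–840.

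[9] H. Gfrerer and J. J. Ye, *New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis*, SIAM J. Optim., 27 (2017), pp. 842–865.

[10] H. Gfrerer and J. J. Ye, *New sharp necessary optimality conditions for mathematical programs with equilibrium constraints*, Set-Valued Var. Anal., 28 (2020), pp. 395–426.

[11] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control, 12 (1974), pp. 229–236.

[12] F. Harder, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, preprint, 2021.

[13] P. Mehlitz, *Asymptotic stationarity and regularity for nonsmooth optimization problems*, J. Nonsmooth Anal. Optim., 1 (2020).

[14] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] W. L. Strother, *On an open question concerning fixed points*, Proc. Amer. Math. Soc., 4 (1953), pp. 988–993.

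[16] E. Suonperä and T. Valkonen, *Single-loop approaches to nonsmooth bilevel optimisation*, arXiv:2606.19143, 2026.

[17] M. Xu and J. J. Ye, *Relaxed constant positive linear dependence constraint qualification and its application to bilevel programs*, J. Global Optim., 78 (2020), pp. 181–205.

[18] J. J. Ye and D. L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization, 33 (1995), pp. 9–27.
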